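# Temporal Dependence and the Minimax Rate of Supervised Dimension Reduction with Many Independent Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines what a forecaster gains from knowing that a target depends on only a bounded number of $K$ latent factors whose loadings are unknown and unrestricted. The factors are mutually independent, well-conditioned sub-Gaussian linear processes. We assume that $K$ is known and at most a small multiple of the sample size $T$, that $\ln T=O(\ln K)$, that the factor space is estimated accurately, and that finitely many second moments determine the factors' dynamics in a Lipschitz way. For a signal of size at most $r\le 1$ relative to the noise, the minimax excess mean square forecast error then has order

$$\min\Big\{r^2,\ \max_g\frac1T\sum_{j=1}^K\frac{r^2}{r^2+\Delta_{gj}^2}+\frac{\ln K}{T}\Big\},$$

where $\Delta_{gj}$ is the distance between the dynamics of factors $g$ and $j$. No gap between factors is required. For AR($p$) factors with dispersed coefficients, the term containing the sum is $K/T$ times $1$, $r$, $r^2\ln(e/r)$ and $r^2$ for $p=0,1,2$ and $p\ge3$, respectively. The rate is attained in polynomial time by combining sample autocovariance matrices with anticommuting coefficients. For randomly drawn stationary dynamics satisfying decay and density conditions, three lags suffice, up to an additive term $(\ln T)^2/T$.

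*Keywords:* Envelope model, factor analysis, forecasting, minimax rate, partial least squares, weak signals.

*JEL classification:* C32, C38, C53, C55.

# 1 Introduction

Forecasts from many predictors are commonly built on principal components, following Stock and Watson (2002). The case for a supervised method such as partial least squares (PLS) is that only some of the factors may matter for the target. The envelope model of Cook, Helland, and Su (2013) formalizes this idea. Chao and Swanson (2026) extend it to data with temporal dependence and heterogeneous second moments, and they treat explicitly the case where $\kappa$ of $K$ factors are relevant.

Their analysis leaves two basic questions open. First, how much is the restriction $\kappa<K$ worth? With $K$ fixed, their Theorem 7 gives the same rate whether or not it holds. Second, does the time series structure matter? It enters their theory as a complication to be tolerated, and their estimators do not use the order of the observations.

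The two questions turn out to be linked. If Gaussian factors have identical dynamics, a rotation makes any target depend on one factor, so the restriction is empty. The static envelope gives it content by requiring the relevant loadings to be eigenvectors, a condition that depends on the units of the predictors. Differences in dynamics give it content without restricting the loadings.

We find the resulting minimax rate for mutually independent factors, with $\kappa$ bounded and $K$ as large as a small multiple of $T$. Under the conditions listed in the abstract, it takes the following form when the parameters governing the dynamics are dispersed.

| Factor dynamics | Main term of the rate | Sample size needed |
|---|---|---|
| Identical | $K/T$ | $T\gg K/r^2$ |
| AR(1), or two volatility regimes | $rK/T$ | $T\gg K/r$ |
| AR(2), or three regimes | $r^2\ln(e/r)K/T$ | $T\gg K\ln(e/r)$ |
| AR($p$) with $p\ge3$, or four or more regimes | $r^2K/T$ | $T\gg K$ |

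The last column, together with $Tr^2\gg\ln K$, is necessary and sufficient for the minimax error to be negligible relative to the signal. In the last row, the cost of not knowing the loadings no longer grows as the signal weakens. This matters because forecasting signals are usually weak, so that $r^2$ can be well below $K/T$.

The difficulty lies in attaining the rate. One must tell apart factors whose autocorrelations differ by about $r$. Sample autocovariance matrices have errors of size $\sqrt{K/T}$, which can be far larger than $r$, so eigenvector perturbation bounds give nothing. We combine the matrices into one, using anticommuting coefficients. Sampling error then moves the part of the spectrum that carries a given factor, but adds few eigenvalues to it. The target is used to choose that part.

**Earlier work.** Dicker (2016) establishes the minimax benchmark for dense signals with independent observations, which has order $\min\{r^2,K/T\}$. Lu, Goodhill, and Hu (2026) attain the best spectral filter by optimizing over the PLS space. Neither uses dynamics.

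Identifying latent series through autocovariances or heteroskedasticity is an established idea; see Belouchrani et al. (1997) and Rigobon (2003). Matilainen et al. (2017) use a source separation model for supervised dimension reduction in fixed dimension. In growing dimension, Chang, Guo, and Yao (2018) and Zhang, Hao, and Yao (2022) rely on eigenvalue gaps, and the latter need $K=o(T^{1/3})$ for full separation. He and Kressner (2022) give gap-free bounds on the residual of joint diagonalization.

Closest to this paper is Bi et al. (2026). They study the recovery of sources from several variance regimes and find sample complexities that fall from quadratic to linear in the dimension. That finding is the unsupervised counterpart of the table above. Our problem has a target, the answer depends on the strength of its signal, and the results hold even when no individual factor can be recovered.

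Two ideas come from physics. The matrix we use is the Clifford, or spectral localizer, construction of Loring (2015). The stability of such operators under weak disorder in more than two dimensions was predicted by Fradkin (1986). Our proof uses Schur complements and a descent in the spectral scale, both standard in random matrix theory (Erdős and Yau, 2017).

Section 2 describes the model, and Section 3 gives the lower bound. Section 4 introduces the estimator and states the upper bounds. Section 5 gives examples, and Section 6 concludes. Proofs are in Appendices A and B.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\sigma_{\min}$ for the smallest singular value. $A'$ is the transpose and $A^*$ the conjugate transpose. Positive constants $c$ and $C$ may change from line to line. They depend only on the constants fixed in the assumptions and in the estimator. Throughout, $T$ is sufficiently large.

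# 2 The Model

Consider the diffusion index model

$$X_t=\Gamma F_t+u_t,\qquad y_{t+h}=F_t'\varphi+\varepsilon_{t+h},\qquad t=1,\dots,n, \tag{1}$$

where $\Gamma$ is an unknown $N\times K$ matrix of rank $K\ge2$, the horizon $h$ is fixed, and $\|\varphi\|\le1$. Taking $N=K$ and $u_t=0$ gives a many-predictors regression.

Let $n=3T+h-1$. The blocks $\mathcal T_1=\{1,\dots,T\}$ and $\mathcal T_2=\{T+1,\dots,2T\}$ are used for estimation. Forecasts are evaluated on $\mathcal T_3=\{2T+h,\dots,n\}$ by

$$\mathcal L=\frac1T\sum_{t\in\mathcal T_3}(\hat y_{t+h}-F_t'\varphi)^2 .$$

The matrices $X$, $F$ and $u$ have one row per date, and a subscript $(b)$ selects the rows in $\mathcal T_b$. Fix a constant $\bar C\ge1$.

**Assumption 2-1:** $\operatorname{vec}F=B\xi$, where $\xi$ has independent coordinates with mean zero, variance one and sub-Gaussian norm at most $\bar C$. The eigenvalues of $BB'$ lie in $[1/\bar C,\bar C]$. We normalize $E[F_{(1)}'F_{(1)}]/T=I_K$.

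Factor $j$ is called *autonomous* if column $j$ of $F$ is built from coordinates of $\xi$ that enter no other column. It is then independent of the other factors at all leads and lags.

**Assumption 2-2:** $(X_t,\varepsilon_t)$ is adapted to a filtration $\mathcal F_t$, and $E[\exp(a\varepsilon_{t+h})\mid\mathcal F_t]\le\exp(a^2/2)$ for all real $a$.

**Assumption 2-3:** Let $\lambda=\lambda_{\min}(\Gamma'\Gamma)$. For a deterministic $\delta\ge0$, we have $\|u\|\le\delta\sqrt{T\lambda}$ with probability approaching one. Moreover, $K$ is known, $K\le c_0T$ and $\delta\le c_0$, where $c_0>0$ is a sufficiently small constant.

Below, "with high probability" means with probability at least $1-C/T-\Pr(\|u\|>\delta\sqrt{T\lambda})$.

Let $\Omega_j$ be the $n\times n$ covariance matrix of the path of factor $j$. Define

$$\Delta_{ij}=\frac{\|\Omega_i-\Omega_j\|_F}{\sqrt T},\qquad P_g(\eta)=\frac1T\sum_{j=1}^K\frac1{\eta^2+\Delta_{gj}^2},$$

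$$\mathcal R(r)=\min\Big\{r^2,\ r^2\max_gP_g(r)+\frac{\ln K}T\Big\}. \tag{2}$$

**Remark 2.1:** (a) The factors need not be stationary. Assumption 2-2 allows overlapping forecast errors, as well as feedback from the target to later predictors.

(b) The dependence in $u$ is restricted only through its norm. Under the usual bound $\|u\|\le C(\sqrt N+\sqrt T)$, we may take $\delta^2\asymp1/\lambda+N/(\lambda T)$. This is $O(1/T)$ when $\lambda\asymp N$ and $N\ge T$. In the many-predictors regression, $\delta=0$.

(c) The model has a natural envelope. Suppose that $N=K$, $u=0$ and all factors are autonomous. Put $\Sigma=\Gamma\Gamma'$ and $\beta=(\Gamma')^{-1}\varphi$. Then

$$\Sigma^{-1}E[X_tX_s']=(\Gamma')^{-1}\operatorname{diag}\big(\Omega_1(t,s),\dots,\Omega_K(t,s)\big)\Gamma'.$$

Consider the smallest subspace that contains $\beta$ and is invariant under all these matrices. Its dimension is the number of distinct $\Omega_j$ among factors with $\varphi_j\ne0$. Unlike the static envelope dimension, this number is unchanged by invertible linear transformations of the predictors.

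# 3 A Lower Bound for All Forecasts

**Theorem 1:** Let the factors be independent and Gaussian, with any covariance matrices $\Omega_1,\dots,\Omega_K$ allowed by Assumption 2-1. Let the $\varepsilon_t$ be i.i.d. $N(0,1)$, let $u$ have any fixed distribution, and let $F$, $\varepsilon$ and $u$ be independent. Fix any $\Gamma_0$ of rank $K$ and any $r\in(0,1]$. Then every forecasting rule satisfies

$$\sup_{O,\varphi}\ \Pr\big(\mathcal L\ge c\,\mathcal R(r)\big)\ge\frac14 .$$

The supremum is over $\Gamma=\Gamma_0O$ with $O$ orthogonal, and over $\varphi$ with one nonzero coordinate and $\|\varphi\|\le r$. The rule may know $\Gamma_0$ and the $\Omega_j$, and may use the data from all $n$ dates. No upper bound on $K$ is needed.

**Remark 3.1:** The sum in (2) has a simple reading. Rotating factor $g$ toward factor $j$ by a small angle $\alpha$ changes the distribution of the target by about $T\alpha^2r^2$ in Kullback–Leibler divergence. It changes the distribution of the predictors by about $T\alpha^2\Delta_{gj}^2$. Angles with $\alpha^2\asymp1/\{T(r^2+\Delta_{gj}^2)\}$ are therefore undetectable, and each costs $r^2\alpha^2$. Since $\Gamma_0$ is arbitrary, no amount of factor strength removes this cost.

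# 4 An Estimator That Attains the Bound

Fix $d\ge1$ and symmetric $T\times T$ matrices $Q_1,\dots,Q_d$ with $\|Q_k\|\le1$. Two choices are of main interest.

- The *lag matrix* $Q_k$ has entries $1/2$ where $|t-s|=k$ and zeros elsewhere.
- A *regime matrix* is the diagonal indicator of a set of dates.

For a symmetric $n\times n$ matrix $\Omega$, let $\Omega^\circ$ be its upper left $T\times T$ block, and put $\theta(\Omega)=(\operatorname{tr}(Q_k\Omega^\circ)/T)_{k\le d}$. We call $\theta_j=\theta(\Omega_j)$ the *signature* of factor $j$. The signatures are unknown.

Let $q=2^d$, and define the real symmetric $q\times q$ matrices

$$\gamma_k=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(k-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(d-k)},\qquad \gamma(x)=\sum_{k=1}^dx_k\gamma_k .$$

The $\gamma_k$ anticommute and square to the identity, so $\gamma(x)^2=\|x\|^2I_q$.

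Let $\mathcal M$ consist of the symmetric matrices in the real span of products of an odd number of the $\gamma_k$. A product of three distinct $\gamma_k$ is antisymmetric, so $\mathcal M=\gamma(\mathbb R^d)$ when $d\le4$.

Fix a $T^{-1/2}$-net of $\{M\in\mathcal M:\|M\|\le d+5\}$ with at most $T^C$ points. A *grid pair* $(M,\eta)$ has $M$ in this net and $\eta=2^{-l}\in[T^{-1/2},1]$ for an integer $l$. Finally, fix an upper bound $\kappa$ on the number of relevant factors.

**Step 1 (factor space).** Let $\hat U\hat S\hat V'$ be the rank $K$ truncated singular value decomposition of $X_{(1)}$. For all $t$, put $\hat F_t=\sqrt T\hat S^{-1}\hat V'X_t$.

**Step 2 (windows).** Form the symmetric $qK\times qK$ matrix

$$\hat H=\sum_{k=1}^d\gamma_k\otimes\hat U'Q_k\hat U .$$

For each grid pair, take the eigenvectors of $\hat H-M\otimes I_K$ with eigenvalues in $[-\eta,\eta]$. The *window* $\mathcal V(M,\eta)\subset\mathbb R^K$ is the span of the vectors formed by their first $K$ coordinates.

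**Step 3 (supervision).** For a set $m$ of at most $\kappa$ windows, possibly empty, let $\mathcal V_m$ be their sum. Put $\operatorname{pen}(m)=(\dim\mathcal V_m+|m|\ln T)/T$. For a sufficiently large constant $C_{\rm pen}$, minimize

$$\frac1T\sum_{t\in\mathcal T_2}(y_{t+h}-\hat F_t'a)^2+C_{\rm pen}\operatorname{pen}(m)$$

over $m$ and $a\in\mathcal V_m$. The forecast is $\hat y_{t+h}=\hat F_t'\hat a$.

**Remark 4.1:** For autonomous factors, the population version of $\hat H-\gamma(\theta_g)\otimes I_K$ has eigenvalues $\pm\|\theta_j-\theta_g\|$. A window thus selects the factors whose signatures lie in a ball. A scalar combination of the $Q_k$ would select a slab, which contains many more factors. For fixed $d$ and $\kappa$, the procedure runs in polynomial time.

The next condition says that the chosen moments capture the differences between the factors. It does not require those differences to be large, or even nonzero.

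**Assumption 4-1:** $\Delta_{ij}\le\bar C\|\theta_i-\theta_j\|$ for all $i$ and $j$.

**Theorem 2:** Suppose that Assumptions 2-1 to 2-3 and 4-1 hold and that all factors are autonomous. With high probability, for every set $S$ of at most $\kappa$ factors,

$$\mathcal L\le C\sum_{g\in S}\min\Big\{\varphi_g^2,\ \varphi_g^2P_g(|\varphi_g|)+\frac{\ln T}T+\delta^2\Big\}+C\sum_{j\notin S}\varphi_j^2 , \tag{3}$$

where terms with $\varphi_g=0$ are zero.

In particular, suppose that $\ln T=O(\ln K)$ and $\delta^2=O(\ln T/T)$. If $\varphi$ has at most $\kappa$ nonzero coordinates and $\|\varphi\|\le r\le1$, then $\mathcal L\le C\mathcal R(r)$. By Theorem 1, $\mathcal R(r)$ is therefore the minimax rate.

The estimator is not told $r$, the dynamics or the relevant set. The last term of (3) allows the restriction on $\varphi$ to hold only approximately.

**Corollary 1:** Suppose that, for some $p\ge0$, all $g$ and all $b\in(0,1]$,

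$$cKb^p-C\ln K\le\#\{j:\Delta_{gj}\le b\}\le C(Kb^p+\ln K). \tag{4}$$

Then, for $r\in(0,1]$,

$$\mathcal R(r)\asymp\min\Big\{r^2,\ \frac KT\,\omega_p(r)+\frac{\ln K}T\Big\},\qquad
\omega_p(r)=\begin{cases}r^p,&p<2,\\ r^2\ln(e/r),&p=2,\\ r^2,&p>2.\end{cases}$$

Since the rate stops improving above two dimensions, one may hope that three moments suffice even when Assumption 4-1 fails. This is true for randomly drawn dynamics of the following kind.

**Assumption 4-2:** The factors are covariance stationary. Their autocorrelation sequences $\rho_j$ are i.i.d. draws satisfying the following conditions.

(a) $|\rho_j(k)|\le\bar Ce^{-k/\bar C}$ for all $k\ge0$.

(b) With $\vartheta_j=(\rho_j(1),\rho_j(2),\rho_j(3))$, we can write $\Omega_j=\Omega(\vartheta_j,\zeta_j)$, where $\zeta_j$ may have any dimension. Given $\zeta_j$, the vector $\vartheta_j$ has a density bounded by $\bar C$. On its support, $\|\Omega(\vartheta,\zeta_j)-\Omega(\tilde\vartheta,\zeta_j)\|_F\le\bar C\sqrt T\|\vartheta-\tilde\vartheta\|$.

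**Theorem 3:** Suppose that Assumption 4-2 holds. Given the draws, suppose that Assumptions 2-1 to 2-3 hold, that all factors are autonomous, and that $\varphi$ has at most $\kappa$ nonzero coordinates with $\|\varphi\|\le r\le1$. Use the first three lag matrices. Then, with high probability,

$$\mathcal L\le C\min\Big\{r^2,\ \frac{r^2K}T+\frac{(\ln T)^2}T+\delta^2\Big\}.$$

The $\Delta_{ij}$ are always bounded, so Theorem 1 shows that the term $r^2K/T$ cannot be improved for any dynamics.

The last result drops independence among the irrelevant factors. Its bound involves a quantity that can be computed from the predictors,

$$\hat P(\eta)=\max_M\frac1T\operatorname{tr}\big[(\hat H-M\otimes I_K)^2+\eta^2I\big]^{-1},$$

where the maximum is over the net.

**Theorem 4:** Suppose only that Assumptions 2-1 to 2-3 hold. With high probability, (3) holds with $\hat P$ in place of $P_g$, for every set $S$ of at most $\kappa$ autonomous factors.

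We do not claim that the bound of Theorem 4 is minimax.

# 5 Examples

**Autoregressive factors.** Let the factors be independent unit-variance AR($p$) processes, with $p$ fixed. Draw their partial autocorrelation vectors independently from a density bounded above and below on $[-a,a]^p$, where $a<1$. Use the first $p$ lag matrices.

The partial autocorrelations and the first $p$ autocorrelations are smooth functions of each other (Barndorff-Nielsen and Schou, 1973). The spectral density is a smooth positive function of either. Hence $\Delta_{ij}$, $\|\theta_i-\theta_j\|$ and the distance between the parameter vectors all have the same order, and Assumption 4-1 holds. Chernoff bounds over $g$ and dyadic $b$ give (4), with probability tending to one as $K\to\infty$.

**Volatility regimes.** Let the factors be serially independent, with variances that depend on which of $p+1$ known regimes is in force. Suppose that each regime occupies a fixed positive share of $\mathcal T_1$. After normalization, each factor has $p$ free variances, and $p$ regime matrices satisfy Assumption 4-1. If these variances are drawn from a density bounded above and below on a box, (4) holds in the same way. These two examples give the table in the introduction.

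**Nonparametric dynamics.** Let the $\rho_j(k)$, $k\ge1$, be independent and uniform on $[-5^{-k},5^{-k}]$. This family has infinite dimension. Assumption 4-2 holds with $\zeta_j=(\rho_j(k))_{k\ge4}$, so Theorem 3 applies.

**Comparison with PLS.** In the Gaussian setting of Theorem 1, take stationary factors, $u=0$ and $\Gamma'\Gamma=\lambda I_K$. The static envelope then has dimension one. Let $K\to\infty$ with $r^2\ll K/T\le c_0$.

The sample covariance between $F_t$ and $y_{t+h}$ has squared norm of order $K/T$. The first PLS component therefore has a fitted mean square of that order, and further components only increase it. So PLS has loss at least of order $K/T$ with any positive number of components, which is worse than forecasting zero. With dispersed AR(3) factors, our loss is at most of order $r^2K/T+\ln T/T$.

# 6 Conclusion

With independent factors and unrestricted loadings, the value of having few relevant factors is governed by how the factors differ over time. Under the conditions of Theorem 2, expression (2) measures that value up to constants. Once the dynamics vary in more than two dimensions, a signal with $Tr^2\gg\ln K$ can be learned as soon as $T\gg K$.

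We have not determined the sharp rate when the irrelevant factors depend on one another, or whether the term $\delta^2$ can be reduced. The finite sample performance of the estimator also remains to be studied.

# Appendix A: Proofs of Theorem 1 and Corollary 1

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For $\xi$ as in Assumption 2-1, a fixed real matrix $A$ and $x\ge1$,

$$|\xi'A\xi-E\,\xi'A\xi|\le C(\sqrt x\,\|A\|_F+x\|A\|) \tag{5}$$

with probability at least $1-2e^{-x}$. For complex $A$, apply it to the real and imaginary parts.

**Lemma A-1:** Suppose that Assumption 2-1 holds and $K\le c_0T$. With probability at least $1-C/T$, the singular values of each $F_{(b)}/\sqrt T$ lie in $[c,C]$, and

$$\|F_{(1)}'F_{(1)}/T-I_K\|\le C\sqrt{(K+\ln T)/T}\le1/2 .$$

**Proof:** For a unit vector $a$, $\|F_{(b)}a\|^2/T$ is a quadratic form in $\xi$. Its matrix has rank at most $T$ and norm at most $\bar C/T$. Its mean lies in $[1/\bar C,\bar C]$, and equals one if $b=1$. Apply (5) with $x=K\ln9+\ln T$ on a $1/4$-net of the sphere with at most $9^K$ points. ∎

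**Proof of Theorem 1:** Give the forecaster $u$ and $G_t=OF_t$ for all $t$. This can only help, and $u$ carries no information about $(O,\varphi)$. The signal is $G_t'\beta$, where $\beta=O\varphi$.

Let $K_0=\min\{K,\lfloor c_0T\rfloor\}$. Relabel the factors so that $g=1$ maximizes $P_g(r)$ and $\Delta_{12}\le\Delta_{13}\le\cdots$. All parameters below involve only the first $K_0$ coordinates. Regress the forecasts on those coordinates of $G_t$ over $\mathcal T_3$, and call the coefficient $\hat\beta$. By Lemma A-1, with probability at least $1-C/T$,

$$\mathcal L\ge c\|\hat\beta-\beta\|^2 . \tag{6}$$

*Step 1: a family of rotations.* Let $\varphi=re_1$ and $P_0=T^{-1}\sum_{j=2}^{K_0}(r^2+\Delta_{1j}^2)^{-1}$. For a small constant $a\le1/4$, define $\alpha_j>0$ by

$$\alpha_j^2=\frac{a\min\{1,1/P_0\}}{T(r^2+\Delta_{1j}^2)},\qquad\text{so that}\qquad W:=\sum_{j=2}^{K_0}\alpha_j^2=a\min\{1,P_0\}.$$

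Let $J_j(\alpha)$ rotate $e_1$ toward $e_j$ by the angle $\alpha$. For signs $\nu_j=\pm1$, put

$$O_\nu=J_{K_0}(\nu_{K_0}\alpha_{K_0})\cdots J_2(\nu_2\alpha_2).$$

Then $\beta_j=r\nu_j\sin\alpha_j\prod_{2\le l<j}\cos\alpha_l$. Thus $\beta_j$ has sign $\nu_j$, and $|\beta_j|\ge r\alpha_j/2$.

*Step 2: divergences.* Let $\nu$ and $\tilde\nu$ differ only at $j$, and put $V=O_\nu^{-1}O_{\tilde\nu}$. Because of the order of the product, $V$ is conjugate to $J_j(\pm2\alpha_j)$ by a rotation of the first $j-1$ coordinates. So $V$ acts only on the first $j$ coordinates, and $\|V-I\|_F^2\le8\alpha_j^2$.

After multiplication by $O_\nu^{-1}$, the regressors are $F_t$ under one parameter and $VF_t$ under the other. The two covariance matrices of the stacked regressors have squared Frobenius distance

$$\sum_{l,k}V_{lk}^2\|\Omega_l-\Omega_k\|_F^2\le32\,T\alpha_j^2\Delta_{1j}^2 ,$$

since $\Delta_{lk}\le2\Delta_{1j}$ for $l,k\le j$. Their eigenvalues lie in $[1/\bar C,\bar C]$, so the Gaussian divergence is at most $C$ times this quantity.

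The two regression coefficients are $re_1$ and $rVe_1$, so the targets add at most $CTr^2\alpha_j^2$. The total divergence is at most $Ca$, which is below $1/8$ for small $a$.

*Step 3: Assouad's argument* (Tsybakov, 2009, Chapter 2). By Pinsker's inequality, the total variation distance between neighbors is at most $1/4$. Under uniformly random signs, the sign of $\hat\beta_j$ therefore differs from $\nu_j$ with probability at least $3/8$.

The sum of $\alpha_j^2$ over the wrong signs is at most $W$ and has mean at least $3W/8$. So it is at least $W/8$ with probability at least $2/7$. By (6), for some $\nu$,

$$\Pr\big(\mathcal L\ge cr^2\min\{1,P_0\}\big)\ge1/4 . \tag{7}$$

If $K>K_0$, then $P_0\ge c$ because the $\Delta_{ij}$ are bounded, and the theorem follows.

*Step 4: the logarithmic term.* Suppose that $K=K_0$. Take $O=I$ and the $2K$ hypotheses $\varphi=\pm r_0e_j$, where $r_0^2=\min\{r^2,c\ln(2K)/T\}$. Their pairwise divergences are at most $\frac18\ln(2K)$. By Fano's inequality, every test errs with average probability at least $1-\frac18-\frac{\ln2}{\ln(2K)}\ge\frac38$.

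By (6), under one of these hypotheses, $\mathcal L\ge cr_0^2$ with probability at least $1/4$. Since $r^2P_0=r^2P_1(r)-1/T$, the larger of this bound and that in (7) is at least $c\mathcal R(r)$. ∎

**Proof of Corollary 1:** Let $n_g(b)=\#\{j:\Delta_{gj}\le b\}$. Then

$$TP_g(r)=\int_0^\infty n_g(b)\frac{2b}{(r^2+b^2)^2}\,db .$$

Condition (4) extends to all $b>0$, with $\min\{b,1\}^p$ in place of $b^p$. Against this kernel, that function has integral of order $\omega_p(r)/r^2$, and the constant one has integral $1/r^2$. Hence

$$cK\omega_p(r)-C\ln K\le Tr^2P_g(r)\le C(K\omega_p(r)+\ln K).$$

It follows that $Tr^2P_g(r)+\ln K\asymp K\omega_p(r)+\ln K$. ∎

# Appendix B: Proofs of Theorems 2, 3 and 4

We work on the event of Lemma A-1 and on $\{\|u\|\le\delta\sqrt{T\lambda}\}$. Write $\tau=\sqrt{\ln T/T}$, and let $Z=F_{(1)}$ have columns $z_j$. Put

$$\ell_b(a)=\|\hat F_{(b)}a-F_{(b)}\varphi\|/\sqrt T,$$

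so that $\mathcal L=\ell_3(\hat a)^2$.

**Lemma B-1:** The range of $Z$ has an orthonormal basis $U$ with $\|U-\hat U\|\le4\delta$. The singular values of $\hat F_{(2)}/\sqrt T$ lie in $[c,C]$. For all $a$ and all blocks $b,\tilde b$,

$$\ell_b(a)\le C(\ell_{\tilde b}(a)+\delta\|\varphi\|).$$

**Proof:** By Weyl's inequality, $\sigma_{\min}(\hat S)\ge\sqrt{T\lambda}/2$. Hence $\hat F=FD+\tilde u$, where $D=\sqrt T\,\Gamma'\hat V\hat S^{-1}$ and $\|\tilde u\|\le2\delta\sqrt T$.

Since $\hat F_{(1)}=\sqrt T\hat U$, the singular values of $ZD/\sqrt T$ are within $2\delta$ of one. Take $U$ to be its polar factor. It also follows that $\|D\|$ and $\|D^{-1}\|$ are bounded, which gives the second claim.

Finally, with $x=Da-\varphi$, we have $\hat Fa-F\varphi=Fx+\tilde uD^{-1}(x+\varphi)$. So, on every block,

$$c\|x\|-C\delta\|\varphi\|\le\ell_b(a)\le C\|x\|+C\delta\|\varphi\| . \qquad ∎$$

## B.1 Resolvent estimates

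Put $\mathbf Z=I_q\otimes Z/\sqrt T$, $\mathbf z_j=I_q\otimes z_j/\sqrt T$, $\mathbf U=I_q\otimes U$ and $\mathbf e_j=I_q\otimes e_j$. Let $\mathbf Q=\sum_k\gamma_k\otimes Q_k$ and $H=\mathbf U'\mathbf Q\mathbf U$. Lemma B-1 gives

$$\|\hat H-H\|\le8d\delta .$$

We write $M$ also for $M\otimes I$. For $M\in\mathcal M$ with $\|M\|\le d+5$, and for $\eta\in(0,1]$, define

$$Y=\mathbf Q-M-i\eta I,\qquad R=(\mathbf Z'Y\mathbf Z)^{-1},\qquad G=\mathbf ZR\mathbf Z'=\mathbf U(H-M-i\eta I)^{-1}\mathbf U' .$$

These matrices are complex symmetric, so their entrywise real and imaginary parts agree with the Hermitian ones. We have $\|Y\|\le C$, $\|G\|\le1/\eta$, $\|R\|\le2/\eta$ and $\operatorname{Im}G=\eta G^*G$. The quantity to be controlled is

$$\mathcal E=\mathcal E(M,\eta)=\frac{\|G\|_F^2}T=\frac1T\operatorname{tr}\big[(H-M)^2+\eta^2I\big]^{-1}.$$

For a $qT\times qT$ matrix $A$ with $T\times T$ blocks $A_{ab}$, let $\langle A\rangle_\Omega$ be the $q\times q$ matrix with entries $\operatorname{tr}(A_{ab}\Omega^\circ)/T$. Then

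$$\|\langle A\rangle_\Omega\|\le T^{-1}\min\{\|A\|_F\|\Omega\|_F,\ \|A\|_*\|\Omega\|\}. \tag{8}$$

Let $S_j=\langle YGY\rangle_{\Omega_j}$. Since $\operatorname{tr}\Omega_j^\circ=T$,

$$\psi_j:=\langle Y-YGY\rangle_{\Omega_j}=\gamma(\theta_j)-M-i\eta I-S_j .$$

**Lemma B-2:** Suppose that $\mathcal E\le1$.

(a) For real symmetric $\Omega$, we have $\operatorname{Re}\langle YGY\rangle_\Omega\in\mathcal M$ and $\|\langle YGY\rangle_\Omega\|\le C\sqrt{\mathcal E}\,\|\Omega\|_F/\sqrt T$.

(b) $\|\operatorname{Im}S_j\|\le C\eta\sqrt{\mathcal E}$.

(c) Let tildes refer to a second pair, and put $x=\|M-\tilde M\|+|\eta-\tilde\eta|$. Then

$$\tilde{\mathcal E}\le(1+x/\tilde\eta)^2\mathcal E,\qquad\|S_j-\tilde S_j\|\le Cx\sqrt{\mathcal E}\,(1+\tilde{\mathcal E}^{1/2}).$$

**Proof:** (a) The norm bound follows from (8). Call a real matrix odd (even) if it is a sum of terms $A_1\otimes A_2$ in which $A_1$ is a product of an odd (even) number of the $\gamma_k$.

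The matrix $[(H-M)^2+\eta^2I]^{-1}$ is a polynomial in $(H-M)^2$, so it is even. Hence both $Y$ and $G$ have odd real part and even imaginary part. The real part of a product of three such matrices is odd. As $YGY$ is symmetric, $\operatorname{Re}\langle YGY\rangle_\Omega\in\mathcal M$.

(b) Let $J=I-GY$. Then $\mathbf Z'YJ=0$, so $Y-YGY=J^*YJ$, whose imaginary part is $-\eta J^*J$. Thus $\operatorname{Im}S_j=\eta\langle J^*J-I\rangle_{\Omega_j}$. Since $\|G\|_*\le\sqrt{qT}\|G\|_F$, we have $\|J^*J-I\|_*\le CT\sqrt{\mathcal E}$. Now apply (8).

(c) The identity $G-\tilde G=G(\tilde Y-Y)\tilde G$ gives the first bound. It also gives $\|G-\tilde G\|_*\le xT(\mathcal E\tilde{\mathcal E})^{1/2}$. For the second bound, apply (8) to

$$YGY-\tilde Y\tilde G\tilde Y=(Y-\tilde Y)GY+\tilde YG(Y-\tilde Y)+\tilde Y(G-\tilde G)\tilde Y. \qquad ∎$$

Define $G^{(j)}$ like $G$, using an orthonormal basis for the span of the columns other than $z_j$. Put

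$$w_j=\mathbf z_j-G^{(j)}Y\mathbf z_j,\qquad A_j=\mathbf z_j'Yw_j .$$

By construction, $\mathbf z_l'Yw_j=0$ for $l\ne j$. It follows that

$$\mathbf Z'Yw_j=\mathbf e_jA_j,\qquad\mathbf e_j'R\,\mathbf e_j=A_j^{-1},\qquad\operatorname{Im}A_j=-\eta\,w_j^*w_j . \tag{9}$$

The last identity uses $A_j=w_j^*Yw_j$. Block inversion shows that $G-G^{(j)}$ has rank at most $q$, and its norm is at most $2/\eta$.

**Lemma B-3:** There is a constant $C_1\ge1$ such that the following holds outside an event of probability $C/T$. For every autonomous $j$ and every grid pair with $\eta\ge\tau$ and $\mathcal E\le1$,

$$\|A_j-\psi_j\|\le C_1\tau,\qquad\|w_j-\mathbf z_j\|^2\le C(\mathcal E+\tau^2/\eta^2).$$

**Proof:** The matrix $G^{(j)}$ is independent of $z_j$. Apply (5) conditionally on the other columns, with $x=C\ln T$, to the blocks of

$$\Psi=Y-YG^{(j)}Y\qquad\text{and}\qquad\Phi=(G^{(j)}Y)^*G^{(j)}Y .$$

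Take a union bound over $j$ and the grid. For pairs with $\eta\ge\tau$ and $\mathcal E\le1$,

$$\|G^{(j)}\|_F^2\le2T\mathcal E+C/\eta^2\le CT .$$

Thus $\|\Psi\|_F\le C\sqrt T$ and $\|\Psi\|\le C/\eta$, so

$$\|A_j-\langle\Psi\rangle_{\Omega_j}\|\le C(\tau+\tau^2/\eta)\le C\tau .$$

By (8), replacing $G^{(j)}$ with $G$ costs at most $C/(T\eta)\le C\tau$. This proves the first claim.

The matrix $\Phi$ is positive semidefinite, so $\|\Phi\|_F^2\le\|\Phi\|\operatorname{tr}\Phi$. Hence (5) gives

$$\|w_j-\mathbf z_j\|^2\le C(\operatorname{tr}\Phi+\|\Phi\|\ln T)/T .$$

The second claim follows from $\operatorname{tr}\Phi\le C\|G^{(j)}\|_F^2$ and $\|\Phi\|\le C/\eta^2$. ∎

## B.2 Finding a good window

From now on, we also work on the event of Lemma B-3. By Lemma B-2, we can fix a constant $e_0\in(0,1]$ such that $\mathcal E\le e_0$ implies

$$\|\langle YGY\rangle_\Omega\|\le\frac{\|\Omega\|_F}{4\bar C\sqrt T},\qquad\|\operatorname{Im}\psi_j\|\le2\eta . \tag{10}$$

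Call a nonincreasing function $\Pi\ge K/T$ on $(0,1]$ a *control for $g$* if, for every grid pair with $\eta\ge C_1\tau$,

$$\mathcal E\le e_0\ \text{ and }\ \|\operatorname{Re}\psi_g\|\le\eta\quad\Longrightarrow\quad\mathcal E\le\Pi(\eta). \tag{11}$$

A control may be random.

**Lemma B-4:** There is a constant $p_0>0$ with the following property. Let $g$ be autonomous, with control $\Pi$. Let $\eta\le1$ be dyadic, with $\eta\ge\max\{C_1\tau,8d\delta\}$ and $\Pi(\eta)\le p_0$. Then some window $\mathcal V(M,\eta)$ has dimension at most $5T\eta^2\Pi(\eta)$ and contains a vector $a_g$ with

$$\|\hat Ua_g-z_g/\sqrt T\|^2\le C\Big(\Pi(\eta)+\frac{\tau^2+\delta^2}{\eta^2}\Big).$$

**Proof:** *Step 1: centering the window.* For each $\eta_l=2^{-l}\ge\eta$, we construct a net point $M_l$ such that, at the pair $(M_l,\eta_l)$,

$$\mathcal E\le\Pi(\eta_l),\qquad\|\operatorname{Re}\psi_g\|\le T^{-1/2}+C\eta_l\sqrt{\Pi(\eta_l)}\le\eta_l . \tag{12}$$

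The last inequality holds once $p_0$ is small, because $\Pi(\eta_l)\le p_0$ and $\eta_l\ge\tau$.

Choose $M_0$ within $T^{-1/2}$ of $\gamma(\theta_g)$, which has norm at most $\sqrt d$. At $\eta_0=1$, we have $\mathcal E\le qK/T\le e_0$. Also $\|\operatorname{Re}\psi_g\|\le T^{-1/2}+C\sqrt{\mathcal E}\le1$. So (11) gives (12).

Given $M_l$, choose $M_{l+1}$ within $T^{-1/2}$ of $M_l+\operatorname{Re}\psi_g(M_l,\eta_l)$. This matrix belongs to $\mathcal M$ by Lemma B-2(a). Its norm is at most $d+5$, since the successive moves are bounded by $2\eta_0,2\eta_1,\dots$.

Apply Lemma B-2(c) with $x\le2\eta_l$. At the new pair, $\mathcal E\le25p_0\le e_0$. By the choice of $M_{l+1}$,

$$\|\operatorname{Re}\psi_g(M_{l+1},\eta_{l+1})\|\le T^{-1/2}+\|S_g-\tilde S_g\|\le T^{-1/2}+C\eta_{l+1}\sqrt{\Pi(\eta_{l+1})} ,$$

where $C$ does not depend on $l$. Now (11) restores $\mathcal E\le\Pi(\eta_{l+1})$, which completes the induction. Let $M$ be the point obtained at scale $\eta$.

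*Step 2: the dimension.* By Weyl's inequality, $\hat H-M$ has no more eigenvalues in $[-\eta,\eta]$ than $H-M$ has in $[-2\eta,2\eta]$. The latter number is at most $5\eta^2T\mathcal E$.

*Step 3: an approximate null vector.* Put $\varrho=\sqrt{\Pi(\eta)}+\tau/\eta$. Lemmas B-2(b) and B-3, together with (12), give

$$\|A_g+i\eta I\|\le C\eta\varrho,\qquad\|w_g-\mathbf z_g\|\le C\varrho .$$

Since $\Pi\ge K/T$, Lemma A-1 then gives $\|\mathbf Z'w_g-\mathbf e_g\|\le C\varrho$. By (9),

$$\mathbf Z'(\mathbf Q-M)w_g=\mathbf e_g(A_g+i\eta I)+i\eta(\mathbf Z'w_g-\mathbf e_g),$$

and this has norm at most $C\eta\varrho$.

Let $v$ be the real part of the first column of $\mathbf U'w_g$. The columns of $w_g$ lie in the complex range of $\mathbf U$, and $\|\mathbf U'x\|\le\sqrt2\|\mathbf Z'x\|$ for every $x$. Therefore $\|v\|\le C$,

$$\|\mathbf Uv-e_1\otimes z_g/\sqrt T\|\le C\varrho,\qquad\|(\hat H-M)v\|\le C(\eta\varrho+\delta).$$

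Project $v$ on the eigenvectors of $\hat H-M$ with eigenvalues in $[-\eta,\eta]$. This moves $v$ by at most $C(\varrho+\delta/\eta)$. Let $a_g$ be the first $K$ coordinates of the projection, and use $\|U-\hat U\|\le4\delta$. ∎

## B.3 Selecting the windows

**Lemma B-5:** With high probability, the following holds for every set $S$ of at most $\kappa$ autonomous factors. If each $g\in S$ has a control $\Pi_g$, then (3) holds with $\Pi_g$ in place of $P_g$.

**Proof:** *Step 1: the noise.* The windows are $\mathcal F_T$-measurable. For an $\mathcal F_T$-measurable unit vector $a$, put $x_t=\hat F_t'a$. Apply Assumption 2-2 successively within each residue class modulo $h$, and apply Hölder's inequality across the classes. For every real $s$, this gives

$$E\Big[\exp\Big(s\sum_{t\in\mathcal T_2}x_t\varepsilon_{t+h}-\frac{hs^2}2\sum_{t\in\mathcal T_2}x_t^2\Big)\,\Big|\,\mathcal F_T\Big]\le1 .$$

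So the event that $\sum x_t^2\le CT$ and $|\sum x_t\varepsilon_{t+h}|>b\sqrt T$ has conditional probability at most $2e^{-cb^2}$. The first of these conditions holds by Lemma B-1.

The unit sphere of a $k$-dimensional space has a $1/2$-net of at most $5^k$ points, and there are at most $T^{Cl}$ sets of $l$ windows. A union bound shows that, with high probability,

$$\Big|\frac1T\sum_{t\in\mathcal T_2}\varepsilon_{t+h}\hat F_t'a\Big|\le C\|a\|\sqrt{\operatorname{pen}(m)+\operatorname{pen}(\tilde m)}$$

for all $m$, $\tilde m$ and $a\in\mathcal V_m+\mathcal V_{\tilde m}$.

*Step 2: an oracle inequality.* We follow the usual argument for penalized least squares (Birgé and Massart, 2001). Let $a\in\mathcal V_m$. Lemma B-1 gives $\|\hat a-a\|\le C(\ell_2(\hat a)+\ell_2(a))$. Comparing the criterion at $\hat a$ and at $a$ therefore yields

$$\ell_2(\hat a)^2+C_{\rm pen}\operatorname{pen}(\hat m)\le\ell_2(a)^2+C_{\rm pen}\operatorname{pen}(m)+\frac{\ell_2(\hat a)^2+\ell_2(a)^2}2+C_2\big(\operatorname{pen}(\hat m)+\operatorname{pen}(m)\big),$$

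where $C_2$ does not depend on $C_{\rm pen}$. Take $C_{\rm pen}\ge C_2$ and use Lemma B-1 again. We obtain

$$\mathcal L\le C\big(\ell_1(a)^2+\operatorname{pen}(m)+\delta^2\|\varphi\|^2\big). \tag{13}$$

*Step 3: choice of $m$.* Let $S_0$ consist of those $g\in S$ with $|\varphi_g|\ge\max\{C_1\tau,8d\delta\}$ and $\Pi_g(|\varphi_g|)\le p_0$. For each of them, apply Lemma B-4 at the dyadic scale in $[|\varphi_g|,2|\varphi_g|)$. Let $m$ collect these windows, and put

$$a=\sum_{g\in S_0}\varphi_ga_g,\qquad b_g=\varphi_g^2\Pi_g(|\varphi_g|)+\tau^2+\delta^2 .$$

Since $|S_0|\le\kappa$, the triangle inequality gives

$$\ell_1(a)^2+\operatorname{pen}(m)+\delta^2\|\varphi\|^2\le C\sum_{g\in S_0}b_g+C\sum_{j\notin S_0}\varphi_j^2 .$$

For $g\in S_0$ we have $b_g\le C\varphi_g^2$. For $g\in S\setminus S_0$ we have $\varphi_g^2\le Cb_g$. In either case, factor $g$ contributes at most $C\min\{\varphi_g^2,b_g\}$. Substituting in (13) proves the lemma. ∎

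**Proof of Theorem 4:** Let $\Pi(\eta)=C\max_M\mathcal E(M,\eta)$. Since $\|H-M\|\le C$, this is at least $K/T$ for a large enough constant. It is therefore a control for every $g$.

For $\eta\ge8d\delta$, the resolvent identity gives $\Pi(\eta)\le C\hat P(\eta)$. If instead $|\varphi_g|<8d\delta$, then $\varphi_g^2\le C\min\{\varphi_g^2,\delta^2\}$. The theorem follows from Lemma B-5. ∎

## B.4 A control for independent factors

Call a linear map $\Lambda$ from symmetric $n\times n$ matrices to $\mathcal M$ *admissible* if $\|\Lambda(\Omega)\|\le\|\Omega\|_F/(4\bar C\sqrt T)$ for all $\Omega$. Define

$$\tilde P_g(\eta)=\sup_{\Lambda\ \text{admissible}}\ \frac1T\sum_{j=1}^K\frac1{\eta^2+\sigma_{\min}^2\big(\gamma(\theta_j-\theta_g)-\Lambda(\Omega_j-\Omega_g)\big)} .$$

**Lemma B-6:** If all factors are autonomous, then $C\tilde P_g$ is a control for $g$.

**Proof:** The function is nonincreasing, and taking $\Lambda=0$ shows that $\tilde P_g\ge cK/T$. Suppose that the hypotheses of (11) hold. By Lemma B-2(a) and (10), the map $\Lambda(\Omega)=\operatorname{Re}\langle YGY\rangle_\Omega$ is admissible. For every $j$,

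$$\psi_j=\big[\gamma(\theta_j-\theta_g)-\Lambda(\Omega_j-\Omega_g)\big]+\operatorname{Re}\psi_g+i\operatorname{Im}\psi_j .$$

Let $s_j$ be the smallest singular value of the bracketed matrix. Lemma B-3 and (10) give $\sigma_{\min}(A_j)\ge s_j-4\eta$. By (9), also $\|A_j^{-1}\|\le\|R\|\le2/\eta$. Together these imply

$$\|A_j^{-1}\|\le\frac{11}{\eta+s_j}.$$

Now $\operatorname{Im}R$ is positive semidefinite, $\|\mathbf Z\|^2\le2$, and $\|w_j\|\le C$. Using (9) once more,

$$T\eta\,\mathcal E=\operatorname{tr}\operatorname{Im}G\le2\sum_j\operatorname{tr}\operatorname{Im}A_j^{-1}=2\eta\sum_j\|w_jA_j^{-1}\|_F^2\le C\eta\sum_j\frac1{\eta^2+s_j^2}. \qquad ∎$$

**Proof of Theorem 2:** Every singular value of $\gamma(x)$ equals $\|x\|$. So, under Assumption 4-1, for any admissible $\Lambda$,

$$\sigma_{\min}\big(\gamma(\theta_j-\theta_g)-\Lambda(\Omega_j-\Omega_g)\big)\ge\frac{3\Delta_{gj}}{4\bar C}.$$

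Hence $\tilde P_g\le CP_g$, and Lemmas B-5 and B-6 give (3). The second statement follows because $\eta^2P_g(\eta)$ is nondecreasing in $\eta$. ∎

**Proof of Theorem 3:** Here $d=3$, so $\mathcal M=\gamma(\mathbb R^3)$. We may regard admissible maps as taking values in $\mathbb R^3$. With $f_\Lambda=\theta-\Lambda$, the singular value in $\tilde P_g$ equals $\|f_\Lambda(\Omega_j)-f_\Lambda(\Omega_g)\|$.

*Step 1: a fixed map.* The $k$th coordinate of $\theta_j$ is $(1-k/T)\rho_j(k)$. By Assumption 4-2(b), for fixed admissible $\Lambda$ and fixed $\zeta$,

$$\|f_\Lambda(\Omega(\vartheta,\zeta))-f_\Lambda(\Omega(\tilde\vartheta,\zeta))\|\ge\|\vartheta-\tilde\vartheta\|/4 .$$

The preimage of a ball of radius $b$ thus has diameter at most $8b$. Since the conditional density is bounded, for every $x$,

$$\Pr\big(\|f_\Lambda(\Omega_j)-x\|\le b\big)\le Cb^3 .$$

*Step 2: all maps.* By Assumption 4-2(a), deleting the lags beyond $C\ln T$ changes any possible $\Omega_j$ by at most $T^{-1/2}$ in Frobenius norm. The resulting banded Toeplitz matrices lie in a space of dimension at most $C\ln T$. Hence there is a set of at most $\exp(C(\ln T)^2)$ admissible maps that approximates every admissible map to within $C/T$, uniformly over the possible $\Omega_j$.

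The points $f_\Lambda(\Omega_j)$ lie in a fixed ball. Take a $1/T$-net of this ball as centers, and take dyadic radii in $[T^{-1/2},C]$. A binomial variable exceeds $k$ with probability at most $2^{-k}$ whenever $k$ is at least six times its mean. A union bound therefore shows that, with probability at least $1-1/T$,

$$\#\{j:\|f_\Lambda(\Omega_j)-f_\Lambda(\Omega_g)\|\le b\}\le C\big(Kb^3+(\ln T)^2\big)$$

for all admissible $\Lambda$, all $g$ and all $b\ge T^{-1/2}$.

*Step 3: conclusion.* Summing over dyadic shells gives, for $\eta\in[T^{-1/2},1]$,

$$\tilde P_g(\eta)\le C\Big(\frac KT+\frac{(\ln T)^2}{T\eta^2}\Big).$$

Apply Lemmas B-5 and B-6 conditionally on the draws, with $S$ equal to the support of $\varphi$. A coefficient with $|\varphi_g|<T^{-1/2}$ contributes at most $C\min\{r^2,1/T\}$. The remaining coefficients are covered by the last display. ∎
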